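\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Spp}{\mathbb{S}_{++}}
\newcommand{\Sp}{\mathbb{S}_{+}}

\title{Sectional Dominance: Sharp Existence Conditions for\\ Fr\'echet Regression on the Bures-Wasserstein Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet regression of positive-definite matrices minimizes a signed sum of squared Bures-Wasserstein distances, and this sum may have no positive-definite minimizer. Nguyen and Uribe gave a sufficient condition for existence in terms of extreme eigenvalues and asked for the exact feasibility boundary. We prove existence under a strictly weaker condition, Sectional Dominance, which compares the central sections of the data ellipsoids. It is necessary and sufficient for existence to survive the addition of any positively weighted positive-semidefinite matrix. It is also the weakest sufficient condition that is preserved by small perturbations and by additional positive weight. A second condition, on Cholesky factors, is necessary and sufficient for existence under every linear transformation of the data. We derive a one-line matrix test that improves on the eigenvalue condition at the same cost. Finally, deciding existence for a single instance is both NP-hard and coNP-hard, so that question has no efficiently verifiable exact criterion unless $\mathrm{NP}=\mathrm{coNP}$.
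\end{abstract}

\section{Introduction}

Covariance matrices, diffusion tensors and regularized graph Laplacians lie in the cone $\Spp^d$ of symmetric positive-definite (SPD) matrices, and a regression method for such responses should predict a point of the same cone. Given samples $(X_k,\Sigma_k)\in\R^p\times\Spp^d$, global Fr\'echet regression~\cite{PM} with the Bures-Wasserstein (BW) distance $W_2$ predicts at $x$ by minimizing $\sum_k\lambda_k(x)W_2^2(S,\Sigma_k)$, where
\begin{equation}\label{eq:weights}
\lambda_k(x)=\tfrac1n\big(1+(X_k-\bar X)^\top\hat\Sigma_X^{-1}(x-\bar X)\big)
\end{equation}
and $\bar X,\hat\Sigma_X$ are the sample mean and covariance of the covariates. The weights sum to one, but some are negative when $x$ is far from $\bar X$. The minimum may then be attained only at singular matrices.

Write $\lambda_i^+$ ($i\in\mathcal I$) for the positive weights and $-\lambda_j^-$ ($j\in\mathcal J$) for the negative ones. The main theorem of Nguyen and Uribe~\cite[Theorem 3.2]{NU} gives an SPD minimizer under \emph{Spectral Dominance}:
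\begin{equation}\label{eq:spectral}
\sum_{i\in\mathcal I}\lambda_i^+\sqrt{\lambda_{\min}(\Sigma_i)}>\sum_{j\in\mathcal J}\lambda_j^-\sqrt{\lambda_{\max}(\Sigma_j)}.
\end{equation}
This condition ignores eigenvectors, and it can fail even when all responses are equal. It fails on every extrapolation day of the main network experiment in~\cite{NU}, where the exact feasibility boundary is left as an open problem. We therefore ask: \emph{how much must the positive weights dominate for an SPD minimizer to exist, and can existence be decided from the data?}

\paragraph{Our contributions.}
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item \textbf{The weakest dominance condition.} We prove existence under \emph{Sectional Dominance}. Every sufficient condition that, like~\eqref{eq:spectral}, is preserved by small perturbations and by additional positive weight implies it (Theorem~\ref{thm:main}).
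\item \textbf{A hierarchy of exact criteria.} We obtain the strict implications
\[
\text{Spectral Dominance}\Rightarrow\text{Cholesky Dominance}\Rightarrow\text{Sectional Dominance}\Rightarrow\text{existence},
\]
and show that each of the three conditions is equivalent to a stability property (Table~\ref{tab:summary}).
\item \textbf{Verification and its limits.} We give an $O(nd^3)$ test that strictly improves on~\eqref{eq:spectral} (Proposition~\ref{prop:test}). In a model where~\eqref{eq:spectral} certifies only a bounded range of extrapolation, Sectional Dominance certifies every range $o(\sqrt n)$ (Corollary~\ref{cor:range}). Existence itself is NP-hard and coNP-hard to decide (Theorem~\ref{thm:hard}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Condition & Holds if and only if an SPD minimizer exists after & Result\\
\midrule
Spectral~\eqref{eq:spectral} & any separate rotations of the $\Sigma_k$ & Proposition~\ref{prop:rot}\\
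Cholesky~\eqref{eq:chol} & any common surjective linear map & Theorem~\ref{thm:chol}\\
Sectional~\eqref{eq:sectional} & adding any $\Sigma_0\succeq0$ with any weight $\tau\ge0$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Three dominance conditions and what each one characterizes.}\label{tab:summary}
\end{table}

\section{Related Work}

\textbf{Fr\'echet regression on the BW manifold.} Barycenters of SPD matrices with positive weights exist and are unique~\cite{AC,BJL}. Xu and Li~\cite{XL} develop inference for the signed regression problem. The closest work is~\cite{NU}, from which we take the plan of minimizing over the closed cone and then excluding its boundary. There the boundary is excluded by an eigenvalue bound on the gradient. We compute the exact leading term at the boundary, which also yields converses. Minimizers inside a geodesic ball are obtained in~\cite[Proposition 3.7]{NU} and, on manifolds of bounded curvature, by Zhou and Uribe~\cite{ZU}; see Remark~\ref{rem:sandwich}.

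\textbf{Signed Wasserstein barycenters.} Over all probability measures with finite second moment, a signed barycenter always exists, and it is unique when only one weight is positive~\cite{TVS}. Jacobs and Zhou~\cite{JZ} treat general costs and give optimality criteria in terms of a dual stationary point. Gallou\"et, Natale and Todeschi~\cite{GNT1,GNT2} give convex dual formulations for one positive weight. These barycenters may be degenerate, whereas our question is when the data force nondegeneracy.

\textbf{Singular and anisotropic limits.} The BW geometry of singular matrices is studied in~\cite{TP,YZ}, and the role of Schur complements in it is emphasized in~\cite{YZ}. Strongly anisotropic quadratic costs lead to the Knothe--Rosenblatt map~\cite{CGS}, which for Gaussians is given by Cholesky factors. This idea motivates the proof of Theorem~\ref{thm:chol}. The corresponding metrics are the generalized BW metrics of~\cite{HMJG}.

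\textbf{Complexity.} Computing Fr\'echet means in the orbit space $\R^d/\pm$ is NP-hard~\cite{MNW}. Theorem~\ref{thm:hard} concerns a different question, namely whether the infimum is attained.

\section{Existence of Bures-Wasserstein conditional barycenters}

\subsection{Existence under Sectional Dominance}

An \emph{instance} consists of matrices $\Sigma_1,\dots,\Sigma_n\in\Spp^d$ and real weights with $\sum_k\lambda_k=1$. We call it \emph{solvable} if the problem
\begin{equation}\label{eq:problem}
\min_{S\in\Spp^d}F(S):=\sum_{k=1}^n\lambda_kW_2^2(S,\Sigma_k)
\end{equation}
has a solution. Put $f(S,\Sigma):=\Tr(S^{1/2}\Sigma S^{1/2})^{1/2}$, so that $W_2^2(S,\Sigma)=\Tr S+\Tr\Sigma-2f(S,\Sigma)$ and
\[
F(S)=\Tr S-2G(S)+\mathrm{const},\qquad G(S):=\sum_k\lambda_kf(S,\Sigma_k).
\]
The function $F$ attains its minimum on the closed cone $\Sp^d$. The instance is solvable exactly when some minimizer on $\Sp^d$ is nonsingular (Appendix~\ref{app:prelim}).

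For $d=1$, solvability means $\sum_k\lambda_k\Sigma_k^{1/2}>0$. The matrix version of this inequality is not sufficient, even for diagonal data.

\begin{Example}\label{ex:diag}
Take weights $(1,1,-1)$ and matrices $\diag(49,1)$, $\diag(1,49)$, $49I$. Then $\sum_k\lambda_k\Sigma_k^{1/2}=I$. In dimension two, $f(S,\Sigma)^2=\Tr(S\Sigma)+2\sqrt{\det S\det\Sigma}$. If $\Tr S=1$ and $\delta=\sqrt{\det S}\in[0,\frac12]$, the Cauchy-Schwarz inequality gives
\[
G(S)\le2\sqrt{25+14\delta}-7\sqrt{1+2\delta}.
\]
The right side equals $3$ at $\delta=0$ and is strictly decreasing. Hence $\Tr S-2G(S)>\Tr S-6\sqrt{\Tr S}\ge-9$ for all $S\succ0$. The singular matrix $\frac92\mathbf 1\mathbf 1^\top$ attains $-9$, so the instance is not solvable.
\end{Example}

The obstruction lies in a direction that is not a coordinate axis. Let $K\neq\{0\}$ be a subspace of $\R^d$ with orthonormal basis $U\in\R^{d\times m}$, and define
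\[
\Sigma^K:=(U^\top\Sigma^{-1}U)^{-1},\qquad G_K(Z):=\sum_k\lambda_kf(Z,\Sigma_k^K)\quad(Z\in\Sp^m).
\]
The matrix $\Sigma^K$ describes the section by $K$ of the ellipsoid $\{u:u^\top\Sigma^{-1}u\le1\}$. It is also the covariance of $\mathcal N(0,\Sigma)$ given the component in $K^\perp$. We call $K$ \emph{deficient} if $G_K\le0$ on $\Sp^m$. This does not depend on $U$. \emph{Sectional Dominance} says that no subspace is deficient:
\begin{equation}\label{eq:sectional}
\text{for every }K\ne\{0\}\text{ there is }Z\succeq0\text{ with }\ \sum_{i\in\mathcal I}\lambda_i^+f(Z,\Sigma_i^K)>\sum_{j\in\mathcal J}\lambda_j^-f(Z,\Sigma_j^K).
\end{equation}
In Example~\ref{ex:diag}, the line through $(1,-1)$ is deficient, because $\frac75+\frac75<7$.

To state in what sense~\eqref{eq:sectional} is optimal, call a property of instances a \emph{dominance condition} if it is preserved by
\begin{itemize}[leftmargin=2em,itemsep=0pt]
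\item all sufficiently small perturbations of the matrices of a given instance, and
\item appending an SPD matrix with a weight $\tau>0$, and then dividing all weights by $1+\tau$.
\end{itemize}
Spectral Dominance is a dominance condition.

\begin{Theorem}[\textbf{Sectional Dominance of Positive Weights}]\label{thm:main}
Let $\Sigma_1,\dots,\Sigma_n\in\Spp^d$ and $\sum_k\lambda_k=1$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item The kernel of every singular local minimizer of $F$ on $\Sp^d$ is deficient. Under~\eqref{eq:sectional}, all local minimizers are therefore SPD, and Problem~\eqref{eq:problem} has a solution.
\item Condition~\eqref{eq:sectional} holds if and only if $F+\tau W_2^2(\cdot,\Sigma_0)$ attains its infimum on $\Spp^d$ for every $\tau\ge0$ and every $\Sigma_0\in\Sp^d$.
\item Condition~\eqref{eq:sectional} is a dominance condition, and every dominance condition that guarantees solvability implies it.
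\end{enumerate}
\end{Theorem}

All proofs are in Appendix~\ref{app:proofs}. Part (a) rests on the expansion
\[
F(S+t^2UZU^\top)=F(S)-2tG_K(Z)+O(t^2),\qquad K=\ker S,\quad t\downarrow0.
\]
Its leading term depends on $S$ only through the kernel, and a single $Z$ with $G_K(Z)>0$ rules out all matrices with that kernel. For the converses, we use the additional matrix to hold the minimizer at a point whose kernel is deficient.

\subsection{Existence under transformations of the data}

Changing units, or keeping only some linear features of the underlying random vector, replaces each $\Sigma_k$ by $A\Sigma_kA^\top$. Existence for all such $A$ has a scalar criterion. Let $\operatorname{chol}(\Sigma)$ be the lower-triangular Cholesky factor of $\Sigma$. \emph{Cholesky Dominance} is the condition
\begin{equation}\label{eq:chol}
\sum_k\lambda_k\operatorname{chol}(Q^\top\Sigma_kQ)\ \text{ has a positive diagonal for every orthogonal }Q.
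\end{equation}
For a subspace $V$ and a vector $v\notin V$, let $\sigma_k(v|V):=\min_{w\in V}|\Sigma_k^{1/2}(v+w)|$. If $Q$ has columns $q_l$, the $l$th diagonal entry of $\operatorname{chol}(Q^\top\Sigma_kQ)$ is $\sigma_k(q_l|\operatorname{span}(q_1,\dots,q_{l-1}))$. Thus~\eqref{eq:chol} is equivalent to
\begin{equation}\label{eq:chol2}
\sum_k\lambda_k\,\sigma_k(v|V)>0\quad\text{for all subspaces }V\text{ and all }v\notin V.
\end{equation}

\begin{Theorem}[\textbf{Cholesky Dominance}]\label{thm:chol}
Condition~\eqref{eq:chol} implies~\eqref{eq:sectional}. It holds if and only if the instance $(\lambda_k,A\Sigma_kA^\top)_k$ is solvable for every $1\le r\le d$ and every $A\in\R^{r\times d}$ of rank $r$.
\end{Theorem}

\begin{Remark}\label{rem:sandwich}
Suppose that $R\succ0$ and $\alpha_k|R^{1/2}u|\le|\Sigma_k^{1/2}u|\le\beta_k|R^{1/2}u|$ for all $u$. Minimizing over $u\in v+V$ shows that~\eqref{eq:chol2} holds whenever $\sum_i\lambda_i^+\alpha_i>\sum_j\lambda_j^-\beta_j$. The choice $R=I$ shows that~\eqref{eq:spectral} implies~\eqref{eq:chol}, so we recover~\cite[Theorem 3.2]{NU}. By~\eqref{eq:procrustes} below, we may also take $\alpha_k,\beta_k=1\mp W_2(\Sigma_k,R)/\sqrt{\lambda_{\min}(R)}$. Hence~\eqref{eq:chol} also follows from
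\[
\sum_k|\lambda_k|\,W_2(\Sigma_k,R)<\sqrt{\lambda_{\min}(R)}.
\]
This covers ball conditions of the type used in~\cite{NU,ZU}, in which the data lie in a ball of radius $r$, the concentric ball of radius $\rho$ lies in $\Spp^d$, and $r\sum_k|\lambda_k|<\rho$.
\end{Remark}

Any improvement of~\eqref{eq:spectral} has to use eigenvectors. Knowing the full spectra does not help.

\begin{Proposition}\label{prop:rot}
Condition~\eqref{eq:spectral} holds if and only if $(\lambda_k,Q_k\Sigma_kQ_k^\top)_k$ is solvable for all orthogonal $Q_1,\dots,Q_n$.
\end{Proposition}

When only one weight is negative, it is enough to examine lines.

\begin{Proposition}\label{prop:one}
If $|\mathcal J|=1$, then~\eqref{eq:sectional} and~\eqref{eq:chol} are both equivalent to
\begin{equation}\label{eq:lines}
\sum_k\lambda_k\,(u^\top\Sigma_k^{-1}u)^{-1/2}>0\quad\text{for all }u\ne0.
\end{equation}
For $n=2$ and $\lambda_2<0$, this reads $\lambda_1^2\Sigma_1\succ\lambda_2^2\Sigma_2$.
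\end{Proposition}

\begin{Example}\label{ex:strict}
All three implications in the hierarchy are strict.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item The weights $(2,-1)$ with $\Sigma_1=\Sigma_2=\diag(1,4)$ satisfy~\eqref{eq:chol} but not~\eqref{eq:spectral}.
\item Take weights $(3,-1,-1)$ and matrices $9I$, $\diag(49,1)$, $\diag(1,49)$. The test~\eqref{eq:test} below reads $72I\prec81I$, so~\eqref{eq:sectional} holds. Condition~\eqref{eq:chol2} fails for $V=\{0\}$ and $v=(1,1)/\sqrt2$, where the sum is $9-5-5$.
\item Take weights $(2,-1)$, $\Sigma_1=\diag(1,100)$ and $\Sigma_2=T\Sigma_1T$ with $T=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. Since $(\Sigma_2)_{11}=26>4$, Proposition~\ref{prop:one} shows that~\eqref{eq:sectional} fails. The instance is solved by extending the geodesic, as in~\cite{GNT1}. Indeed, with $D=W_2(\Sigma_1,\Sigma_2)$, the triangle inequality gives $F\ge-2D^2$. The SPD matrix $(2I-T)\Sigma_1(2I-T)$ is at distance $D$ from $\Sigma_1$ and $2D$ from $\Sigma_2$, so it attains this bound.
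\end{enumerate}
\end{Example}

\section{Verifying existence}

\subsection{A matrix test}

Fixing $Z$ in~\eqref{eq:sectional} leads to conditions that are easy to check. Write $\GM(A,B)=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ for the matrix geometric mean.

\begin{Proposition}\label{prop:test}
Let $\theta_i>0$ with $\sum_{i\in\mathcal I}\theta_i=1$, and put $R:=\big(\sum_{i\in\mathcal I}\theta_i^3(\lambda_i^+)^{-2}\Sigma_i^{-1}\big)^{-1}$. If
\begin{equation}\label{eq:test}
\sum_{j\in\mathcal J}\lambda_j^-\GM(R,\Sigma_j)\prec R,
\end{equation}
then~\eqref{eq:sectional} holds. For $\theta_i\propto\lambda_i^+\sqrt{\lambda_{\min}(\Sigma_i)}$, Condition~\eqref{eq:spectral} implies~\eqref{eq:test}.
\end{Proposition}

Like~\eqref{eq:spectral}, the test needs $O(n)$ eigendecompositions. It accepts instances (i) and (ii) of Example~\ref{ex:strict}, both of which violate~\eqref{eq:spectral}.

\subsection{The range of extrapolation}

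Let $y_k^K:=\Tr(\Sigma_k^K)^{1/2}$. For the weights~\eqref{eq:weights}, the number $G_K(I)=\sum_k\lambda_k(x)y_k^K$ is the ordinary least-squares prediction at $x$ of the scalar response $y^K$. The BW prediction therefore exists on the convex set of all $x$ where these scalar predictions are positive for every $K$. Unlike~\eqref{eq:spectral}, this criterion lets the noise in positively and negatively weighted samples cancel. The effect is easiest to see when the response is pure noise. Write $\varrho(x):=|\hat\Sigma_X^{-1/2}(x-\bar X)|$.

\begin{Corollary}\label{cor:range}
Let $(X_k,\Sigma_k)$ be i.i.d.\ copies of $(X,\Sigma)$, where $X$ has a finite nonsingular covariance. Suppose that $\Sigma$ is independent of $X$, lies in a compact subset of $\Spp^d$, and with positive probability is not a multiple of $I$. Let $\rho_n=o(\sqrt n)$. There is a constant $C$ such that, with probability tending to one, \eqref{eq:spectral} fails at every $x$ with $\varrho(x)>C$, while~\eqref{eq:sectional} holds at every $x$ with $\varrho(x)\le\rho_n$.
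\end{Corollary}

\subsection{Hardness of the exact feasibility boundary}

By Example~\ref{ex:strict}(iii), a single instance can be solvable without Sectional Dominance. The next theorem shows that no efficient criterion is likely to close this gap.

\begin{Theorem}\label{thm:hard}
Given rational weights with sum one and rational SPD matrices, with $n$ and $d$ part of the input, deciding whether Problem~\eqref{eq:problem} has a solution is both NP-hard and coNP-hard under polynomial-time many-one reductions.
\end{Theorem}

Thus no necessary and sufficient condition can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, neither solvability nor its failure can even be characterized by the existence of a polynomially checkable witness.

\section{Conclusion}

Sectional Dominance is the weakest dominance condition under which BW Fr\'echet regression has an SPD solution. Cholesky Dominance characterizes existence for all linear features of the data, and Spectral Dominance is the best condition that uses eigenvalues alone. The feasibility boundary for a single instance is computationally intractable from both sides. Our results concern existence and do not assert uniqueness. We also do not claim that~\eqref{eq:sectional} can be decided in polynomial time. It would be useful to know how closely tests such as~\eqref{eq:test} can approximate it.

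\appendix
\section*{Appendix}
Appendix~\ref{app:prelim} collects standard facts and proves the boundary expansion. Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

\section{Preliminaries on the closed Bures-Wasserstein cone}\label{app:prelim}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The following facts are standard~\cite{BJL}. The number $f(S,\Sigma)$ is the sum of the square roots of the eigenvalues of $S\Sigma$. It is continuous on $\Sp^d\times\Sp^d$ and nondecreasing in each argument. For rectangular $X$ and $A$,
\begin{equation}\label{eq:f}
f(XX^\top,\Sigma)=\|\Sigma^{1/2}X\|_*=\Tr(X^\top\Sigma X)^{1/2},\qquad f(S,A\Sigma A^\top)=f(A^\top SA,\Sigma).
\end{equation}
In particular, $Y\mapsto G(YY^\top)$ is smooth on matrices of full column rank. For $S,\Sigma\succ0$ we have $\nabla_Sf(S,\Sigma)=\frac12\GM(S^{-1},\Sigma)$. For $X_0\in\R^{d\times d}$,
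\begin{equation}\label{eq:procrustes}
W_2(S,X_0X_0^\top)=\min\{\|X-X_0\|_F:\ X\in\R^{d\times d},\ XX^\top=S\}.
\end{equation}
If $S=TX_0X_0^\top T$ with $T\succ0$, this minimum is attained at $X=TX_0$.

\textbf{Change of coordinates.} For $M\succ0$, let $H_M(S):=\Tr(MS)-2G(S)$. Since $|G(S)|\le C\sqrt{\Tr S}$, the function $H_M$ has compact sublevel sets in $\Sp^d$. Its minimum on $\Sp^d$ equals its infimum on the dense subset $\Spp^d$. By~\eqref{eq:f}, $H_M(S)$ is, up to a constant, the objective of the instance $(\lambda_k,M^{-1/2}\Sigma_kM^{-1/2})_k$ at $M^{1/2}SM^{1/2}$. That instance is therefore solvable exactly when $H_M$ has a nonsingular minimizer.

\textbf{Invariance.} Replacing $U$ by $UB$, with $B$ invertible, replaces $\Sigma_k^K$ by $B^{-1}\Sigma_k^KB^{-\top}$. By~\eqref{eq:f}, deficiency can thus be tested in any basis of $K$. For invertible $A$ we have $(AU)^\top(A\Sigma A^\top)^{-1}(AU)=U^\top\Sigma^{-1}U$. Hence~\eqref{eq:sectional} is invariant under the congruence $\Sigma_k\mapsto A\Sigma_kA^\top$.

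\begin{Lemma}[Boundary expansion]\label{lem:exp}
Let $\bar Y\in\R^{d\times r}$ have rank $r$, with $1\le r<d$, and let $U$ be an orthonormal basis of $K=\ker\bar Y^\top$. There is $C$ such that, for all $Y$ near $\bar Y$ and all $W\in\R^{d\times(d-r)}$,
\[
\big|G(YY^\top+WW^\top)-G(YY^\top)-G_K(U^\top WW^\top U)\big|\le C\|W\|_F\big(\|W\|_F+\|Y-\bar Y\|_F\big).
\]
\end{Lemma}
\begin{proof}
It suffices to treat one term $f(\cdot,\Sigma)$. Let $\Pi(Y)$ be the orthogonal projector onto the orthogonal complement of the range of $\Sigma^{1/2}Y$. In an orthonormal basis adapted to this range,
\[
\Sigma^{1/2}[Y,W]=\begin{pmatrix}Y_1&W_1\\0&W_2\end{pmatrix},\qquad\|Y_1\|_*=f(YY^\top,\Sigma),\quad\|W_2\|_*=\|\Pi(Y)\Sigma^{1/2}W\|_*,
\]
with $Y_1$ invertible. Deleting off-diagonal blocks does not increase the nuclear norm. Together with the triangle inequality, this gives
\[
\|Y_1\|_*+\|W_2\|_*\le f(YY^\top+WW^\top,\Sigma)\le\Tr(Y_1Y_1^\top+W_1W_1^\top)^{1/2}+\|W_2\|_*.
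\]
By concavity of $\Tr(\cdot)^{1/2}$, the trace on the right is at most $\|Y_1\|_*+\frac12\|Y_1^{-1}\|\|W_1\|_F^2$. Near $\bar Y$, the norm $\|Y_1^{-1}\|$ is bounded and $\Pi$ is Lipschitz. So $\|W_2\|_*$ differs from $\|\Pi(\bar Y)\Sigma^{1/2}W\|_*$ by at most $C\|Y-\bar Y\|_F\|W\|_F$.

Finally, $\Pi(\bar Y)$ projects onto $\Sigma^{-1/2}K$, so $\Sigma^{1/2}\Pi(\bar Y)\Sigma^{1/2}=U\Sigma^KU^\top$. Therefore
\[
\|\Pi(\bar Y)\Sigma^{1/2}W\|_*=\Tr(W^\top U\Sigma^KU^\top W)^{1/2}=f(U^\top WW^\top U,\Sigma^K).\qedhere
\]
\end{proof}

\section{Proofs of the theorems and propositions}\label{app:proofs}

\subsection{Sectional Dominance}

We first show that every deficient subspace can be made the kernel of the minimizer.

\begin{Lemma}\label{lem:pin}
Let $K\neq\{0\}$ and $c\ge0$, and suppose that $G_K(Z)\le-c\Tr Z^{1/2}$ for all $Z\succeq0$. Then there are $\tau>0$ and $\Sigma_0\succeq0$ such that the only minimizer of $F+\tau W_2^2(\cdot,\Sigma_0)$ on $\Sp^d$ is the orthogonal projector onto $K^\perp$. If $c>0$, we can take $\Sigma_0\succ0$.
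\end{Lemma}
\begin{proof}
If $K=\R^d$, take $\tau=1$ and $\Sigma_0=c^2I$. The objective then exceeds its value at $0$ by $2\Tr S-2G(S)-2c\Tr S^{1/2}\ge2\Tr S$.

Otherwise, let $\bar Y$ and $U$ be orthonormal bases of $K^\perp$ and $K$, and put $\bar X=[\bar Y,0]\in\R^{d\times d}$. Write a general $d\times d$ matrix as $X=[Y,W]$. Let $\Xi$ be the gradient of $Y\mapsto F(YY^\top)$ at $\bar Y$. By hypothesis,
\[
-G_K(U^\top WW^\top U)\ge c\|U^\top W\|_*\ge c\langle U,W\rangle.
\]
Lemma~\ref{lem:exp} and Taylor's formula now give, for $X$ near $\bar X$,
\begin{equation}\label{eq:prox}
F(XX^\top)\ge F(\bar X\bar X^\top)+\big\langle[\Xi,2cU],X-\bar X\big\rangle-C\|X-\bar X\|_F^2.
\end{equation}
Since $F$ is bounded below, \eqref{eq:prox} holds for all $X$ after $C$ is enlarged. Take $\tau>C$ and $X_0:=\bar X+[\Xi,2cU]/(2\tau)$. When we add $\tau\|X-X_0\|_F^2$, the linear terms cancel:
\[
F(XX^\top)+\tau\|X-X_0\|_F^2\ge F(\bar X\bar X^\top)+\tau\|\bar X-X_0\|_F^2+(\tau-C)\|X-\bar X\|_F^2.
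\]
So $\bar X$ is the only minimizer of the left side. By~\eqref{eq:procrustes}, the claim holds with $\Sigma_0=X_0X_0^\top$. If $c>0$, then $X_0=[\bar Y+\Xi/(2\tau),\,cU/\tau]$ is invertible for large $\tau$, because $[\bar Y,U]$ is invertible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Step 1: sufficiency.} Fix $\tau\ge0$ and $\Sigma_0\succeq0$, and let $F_\tau=F+\tau W_2^2(\cdot,\Sigma_0)$. This function attains its minimum on $\Sp^d$. Let $S$ be a local minimizer with kernel $K\ne\{0\}$. For $Z\succeq0$ and $t>0$, put $S_t=S+t^2UZU^\top$. Then
\[
G(S_t)=G(S)+tG_K(Z)+O(t^2).
\]
For $S=0$ this is homogeneity. Otherwise it is Lemma~\ref{lem:exp} with $S=\bar Y\bar Y^\top$, $Y=\bar Y$ and $W=tUZ^{1/2}$. Since $f$ is monotone, $W_2^2(S_t,\Sigma_0)\le W_2^2(S,\Sigma_0)+t^2\Tr Z$. For small $t$ we get
\[
0\le F_\tau(S_t)-F_\tau(S)\le-2tG_K(Z)+O(t^2),
\]
so $G_K(Z)\le0$ and $K$ is deficient. This proves (a) and the forward implication of (b).

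\textbf{Step 2: necessity.} If some $K$ is deficient, Lemma~\ref{lem:pin} with $c=0$ gives $\tau$ and $\Sigma_0$ for which the only minimizer on $\Sp^d$ is singular. This completes (b).

\textbf{Step 3: optimality.} Appending a positively weighted matrix increases every $G_K$, and dividing by $1+\tau$ does not change its sign. Next, let a sequence of instances that violate~\eqref{eq:sectional} converge to a given instance. Along a subsequence, orthonormal bases of their deficient subspaces have the same size and converge. Passing to the limit for each fixed $Z$ shows that the limit subspace is deficient. So~\eqref{eq:sectional} is a dominance condition.

Now let $\mathcal C$ be a dominance condition that guarantees solvability, and suppose that an instance satisfying $\mathcal C$ has a deficient subspace $K$. Then there is some $j\in\mathcal J$. Replace $\Sigma_j$ by $(1+\varepsilon)^2\Sigma_j$, with $\varepsilon>0$ so small that $\mathcal C$ still holds. This lowers $G_K(Z)$ by $\varepsilon\lambda_j^-f(Z,\Sigma_j^K)$, which is at least $c\Tr Z^{1/2}$ for some $c>0$. By Lemma~\ref{lem:pin}, appending a suitable SPD matrix with positive weight gives an unsolvable instance. That instance satisfies $\mathcal C$, a contradiction.
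\end{proof}

\subsection{Transformations of the data}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:chol}}]
\textbf{Step 1: sufficiency.} The variational formula for the Schur complement gives, for $z\neq0$,
\[
f(zz^\top,\Sigma_k^K)=(z^\top\Sigma_k^Kz)^{1/2}=\sigma_k(Uz|K^\perp).
\]
So~\eqref{eq:chol2} implies~\eqref{eq:sectional}. For the data $A\Sigma_kA^\top$, the quantity $\sigma_k(v|V)$ becomes $\sigma_k(A^\top v|A^\top V)$. Since $A^\top$ is injective, these data inherit~\eqref{eq:chol2}. By Theorem~\ref{thm:main}(a), all their minimizers are SPD.

\textbf{Step 2: reduction for the converse.} Suppose that~\eqref{eq:chol2} fails at $(v,V)$, with $r=\dim V$ as small as possible. Apply the matrix whose rows are a basis of $V$ followed by $v$. We may then assume that $d=r+1$, $V=e_d^\perp$, and $K=\operatorname{span}(e_d)$ is deficient. It suffices to find $M\succ0$ such that $H_M$ has only singular minimizers. If $r=0$, then $G\le0$ and $M=1$ works.

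Let $r\ge1$. By minimality, the leading $r\times r$ blocks of the $\Sigma_k$ satisfy~\eqref{eq:chol2}. Put $g(P)=G(P\oplus0)$, which is the function $G$ of these blocks. By Step 1, for every $N\in\Spp^r$, all minimizers of $h_N(P):=\Tr(NP)-2g(P)$ on $\Sp^r$ are SPD.

The function $N\mapsto\min h_N$ is finite and concave, so it is differentiable almost everywhere. Each minimizer of $h_N$ is a supergradient at $N$. Hence the minimizer is unique for almost every $N$. By Sard's theorem, almost every $N$ is also a regular value of the smooth map $2\nabla g$ on $\Spp^r$. Fix an $N$ with both properties, and let $\bar P\succ0$ be the minimizer. The Hessian of $h_N$ at $\bar P$ is positive semidefinite and nonsingular. Therefore $h_N(P)\ge h_N(\bar P)+c\|P-\bar P\|_F^2$ near $\bar P$, with $c>0$.

\textbf{Step 3: a singular local minimizer.} Every $S\succeq0$ near $\bar S=\bar P\oplus0$ has the form
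\[
S=\begin{pmatrix}P&Pb\\b^\top P&b^\top Pb+w^2\end{pmatrix}=YY^\top+w^2e_de_d^\top,\qquad Y=\begin{pmatrix}I\\b^\top\end{pmatrix}P^{1/2},
\]
where $\Delta:=\|P-\bar P\|_F$ and $\rho:=(|b|^2+w^2)^{1/2}$ are small. The function $(P,b)\mapsto G(YY^\top)$ is smooth and equals $g(P)$ at $b=0$. Let $\xi$ be its gradient in $b$ at $(\bar P,0)$. Taylor's formula in $b$, Lemma~\ref{lem:exp} and $G_K\le0$ give
\[
G(S)\le g(P)+\xi^\top b+C\rho(\rho+\Delta).
\]
For $t>0$, define
\[
M_t=\begin{pmatrix}N&\bar P^{-1}\xi\\\xi^\top\bar P^{-1}&t\end{pmatrix},\qquad\text{so that}\quad\Tr(M_tS)=\Tr(NP)+2\xi^\top\bar P^{-1}Pb+t(b^\top Pb+w^2).
\]
On a relatively open neighborhood $\mathcal U$ of $\bar S$ in $\Sp^d$, we obtain
\[
H_{M_t}(S)-H_{M_t}(\bar S)\ge c\Delta^2-C'\rho(\rho+\Delta)+c't\rho^2,
\]
where $\mathcal U$, $C'$ and $c'>0$ do not depend on $t$. Choose $t_0$ such that, for $t\ge t_0$, we have $M_t\succ0$ and the right side is positive unless $S=\bar S$.

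\textbf{Step 4: from local to global.} The set $\{S\in\Sp^d\setminus\mathcal U:H_{M_{t_0}}(S)\le H_{M_{t_0}}(\bar S)\}$ is compact. On it $S_{dd}>0$, because $S_{dd}=0$ forces $S=P\oplus0$ and $\bar P$ is the only minimizer of $h_N$. Since $H_{M_t}(S)=H_{M_{t_0}}(S)+(t-t_0)S_{dd}$, the singular matrix $\bar S$ is the only minimizer of $H_{M_t}$ for large $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rot}}]
Condition~\eqref{eq:spectral} is unchanged by rotations and implies solvability. Suppose that it fails, and discard zero weights. Put $\omega_i=\lambda_{\min}(\Sigma_i)$ for $i\in\mathcal I$ and $\omega_j=\lambda_{\max}(\Sigma_j)$ for $j\in\mathcal J$, so that $\sum_k\lambda_k\sqrt{\omega_k}\le0$. The case $d=1$ is immediate.

Let $d\ge2$, and let $J$ consist of the first $d-1$ columns of $I$. Rotate each matrix so that $e_d$ is an eigenvector for $\omega_k$. Then $\Sigma_k=\omega_kI+JD_kJ^\top$, with $D_i\succeq0$ and $-\omega_jI\prec D_j\preceq0$.

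Take any $S\succ0$ and let $s=\lambda_{\min}(S)$. Replace the ordered eigenvalues of $J^\top SJ$ by the $d-1$ largest eigenvalues of $S$, keeping the eigenvectors, and call the result $P$. By interlacing, $P\succeq J^\top SJ$. The matrix $\tilde S=P\oplus s$ has the same spectrum as $S$. We claim that $\lambda_kf(S,\Sigma_k)\le\lambda_kf(\tilde S,\Sigma_k)$ for every $k$.

The identity $\sqrt a=\frac1{2\pi}\int_0^\infty\log(1+ta)\,t^{-3/2}dt$ gives
\[
f(S,\Sigma_k)=\frac1{2\pi}\int_0^\infty\log\det(I+tS\Sigma_k)\,t^{-3/2}\,dt.
\]
Fix $k$ and $t$, and put $\psi(a)=ta/(1+t\omega_ka)=\omega_k^{-1}\big(1-(1+t\omega_ka)^{-1}\big)$. Then
\[
\det(I+tS\Sigma_k)=\det(I+t\omega_kS)\,\det\big(I\pm|D_k|^{1/2}J^\top\psi(S)J\,|D_k|^{1/2}\big),
\]
where $\pm$ is the sign of $\lambda_k$ and $|D_k|=\pm D_k$. The first factor is the same for $S$ and $\tilde S$. Inversion reverses the L\"owner order, and $J^\top B^{-1}J\succeq(J^\top BJ)^{-1}$ for $B\succ0$. Hence
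\[
J^\top\psi(S)J\preceq\psi(J^\top SJ)\preceq\psi(P)=J^\top\psi(\tilde S)J\prec\omega_k^{-1}I.
\]
The matrix in the second factor is thus positive definite for both $S$ and $\tilde S$. Passing from $S$ to $\tilde S$ cannot lower its determinant if $\lambda_k>0$, and cannot raise it if $\lambda_k<0$. This proves the claim. Consequently,
\[
F(S)\ge F(\tilde S)=F(P\oplus0)+s-2\sqrt s\sum_k\lambda_k\sqrt{\omega_k}>F(P\oplus0),
\]
and no SPD matrix is a minimizer.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:one}}]
We know that~\eqref{eq:chol} implies~\eqref{eq:sectional}, and~\eqref{eq:lines} is~\eqref{eq:sectional} restricted to lines. It remains to derive~\eqref{eq:chol2} from~\eqref{eq:lines}. Both are invariant under congruence, so assume that the negatively weighted matrix is $I$. It suffices to consider unit vectors $v\perp V$. For $w\in V$,
\[
1=v^\top(v+w)\le|\Sigma_k^{-1/2}v|\,|\Sigma_k^{1/2}(v+w)|.
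\]
So $\sigma_k(v|V)\ge(v^\top\Sigma_k^{-1}v)^{-1/2}$, with equality when $\Sigma_k=I$. Summing with the weights gives~\eqref{eq:chol2}. For $n=2$, Condition~\eqref{eq:lines} says that $\lambda_1^2\Sigma_2^{-1}\succ\lambda_2^2\Sigma_1^{-1}$, and inversion gives the last claim.
\end{proof}

\subsection{The matrix test and the range of extrapolation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:test}}]
After congruence by $R^{-1/2}$, we may assume that $R=I$. Then~\eqref{eq:test} reads $\sum_j\lambda_j^-\Sigma_j^{1/2}\prec I$. Let $\dim K=m$ and $P_k=U^\top\Sigma_k^{-1}U$. By convexity of $P\mapsto\Tr P^{-1/2}$,
\[
\sum_i\lambda_i^+\Tr P_i^{-1/2}=\sum_i\theta_i\Tr\big(\theta_i^2(\lambda_i^+)^{-2}P_i\big)^{-1/2}\ge\Tr(U^\top R^{-1}U)^{-1/2}=m.
\]
For a unit vector $u$, Jensen's inequality gives $(u^\top\Sigma_j^{-1}u)^{-1/2}\le u^\top\Sigma_j^{1/2}u$. Summing over $u=Uz$, with $z$ in an orthonormal eigenbasis of $P_j$, gives $\Tr P_j^{-1/2}\le\Tr(U^\top\Sigma_j^{1/2}U)$. Hence $\sum_j\lambda_j^-\Tr P_j^{-1/2}<m$, and $G_K(I)>0$.

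For the second claim, return to the original coordinates and let $\alpha$ be the left side of~\eqref{eq:spectral}. The stated choice of $\theta$ gives
\[
R^{-1}=\alpha^{-2}\sum_i\theta_i\lambda_{\min}(\Sigma_i)\Sigma_i^{-1}\preceq\alpha^{-2}I.
\]
Thus $\Sigma_j\preceq\alpha^{-2}\lambda_{\max}(\Sigma_j)R$, and so $\GM(R,\Sigma_j)\preceq\alpha^{-1}\sqrt{\lambda_{\max}(\Sigma_j)}\,R$. Now~\eqref{eq:spectral} gives~\eqref{eq:test}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:range}}]
By affine invariance, assume that $\mathbb EX=0$ and $\operatorname{Var}X=I$. Put $\xi_k=\hat\Sigma_X^{-1/2}(X_k-\bar X)$. Then $n\lambda_k(x)=1+\varrho(x)\,e^\top\xi_k$ for a unit vector $e$ that depends on $x$.

The number $y^K=\Tr(U^\top\Sigma^{-1}U)^{-1/2}$ lies between two positive constants and is Lipschitz in $U$, uniformly in $\Sigma$. The functions $Xy^K$ have mean zero, are indexed by a bounded finite-dimensional set, and are Lipschitz in the index with a square-integrable constant. Such a class is Donsker~\cite[Example 19.7]{vdV}. Since also $\bar X=O_P(n^{-1/2})$ and $\hat\Sigma_X\to I$, we get $\sup_K|\frac1n\sum_k\xi_ky_k^K|=O_P(n^{-1/2})$. Therefore $G_K(I)\ge c-\varrho(x)\,O_P(n^{-1/2})$, uniformly in $K$ and $x$, with $c>0$. This proves the claim about~\eqref{eq:sectional}.

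Let $a_k=\sqrt{\lambda_{\min}(\Sigma_k)}$, $b_k=\sqrt{\lambda_{\max}(\Sigma_k)}$ and $t_-=\max(-t,0)$. The left side of~\eqref{eq:spectral} minus its right side equals
\[
\sum_k\lambda_ka_k-\sum_k(\lambda_k)_-(b_k-a_k)\le\frac1n\sum_kb_k+\varrho(x)\cdot\frac1n\sum_k\big[(e^\top\xi_k)a_k-(e^\top\xi_k)_-(b_k-a_k)\big].
\]
The last average is Lipschitz in $e$ with a bounded constant, and $\frac1n\sum_k|\xi_k-X_k|\to0$ almost surely. By the law of large numbers, the average converges uniformly on the unit sphere to $-\mathbb E(e^\top X)_-\,\mathbb E(b_1-a_1)$. This limit is continuous and negative. Since the $b_k$ are bounded, the claim about~\eqref{eq:spectral} follows.
\end{proof}

\subsection{Hardness}

Write $\ell_S(a):=\sqrt{a^\top Sa}=f(S,aa^\top)$. We build the reduction from such rank-one terms. The next lemma replaces them by SPD data. Its extra term $2\gamma f(S,I)$ prevents the replacement from pushing a singular minimizer with nonzero gradient into the open cone.

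\begin{Lemma}\label{lem:reg}
Let $H_0(S)=\Tr S-2\sum_{k=1}^m\zeta_k\ell_S(a_k)$ on $\Sp^d$, with $\zeta_k\in\{\pm1\}$ and $a_k\ne0$. Let $L\ge10$ be an upper bound for $d$, $m$ and all $|a_k|$. Call $S\succeq0$ nearly optimal if $H_0(S)\le\min H_0+1/L$, and suppose that $\ell_S(a_k)^2\ge1/L$ for all $k$ and all nearly optimal $S$. Put $\gamma=L^{-15}$ and $\eta=L^{-42}$. Take $B_k\succ0$ with $\|B_k-a_ka_k^\top/|a_k|\|\le\eta$, and let
\[
H(S)=\Tr S-2\sum_k\zeta_kf(S,B_k^2)+2\gamma f(S,I).
\]
Then every minimizer $S$ of $H$ on $\Sp^d$ is nearly optimal. If it is SPD, then $\|\nabla H_0(S)\|<1/L$.
\end{Lemma}
\begin{proof}
Let $t=\Tr S^{1/2}$. By~\eqref{eq:f}, $|f(S,B_k^2)-\ell_S(a_k)|\le\eta t$, so $|H-H_0|\le4\gamma t$. Both functions vanish at $0$ and are at least $t^2/L-3L^2t$. Hence $t\le L^4$ at the minimizers of both, and a minimizer $S$ of $H$ satisfies
\begin{equation}\label{eq:near}
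H_0(S)\le\min H_0+8\gamma L^4\le\min H_0+L^{-10}.
\end{equation}

Suppose that $S\succ0$, and let $X=S^{1/2}$. Take polar decompositions $B_kX=Q_k(XB_k^2X)^{1/2}$. Then $\GM(S^{-1},B_k^2)X=B_kQ_k$. With the unit vectors $y_k=Xa_k/|Xa_k|$ and $q_k=Q_k^\top a_k/|a_k|$,
\[
0=\nabla H(S)X=X-\sum_k\zeta_kB_kQ_k+\gamma I,\qquad\nabla H_0(S)X=X-\sum_k\zeta_ka_ky_k^\top.
\]
Moreover, $q_k^\top Xa_k\ge\Tr(Q_k^\top B_kX)-\eta t\ge|Xa_k|-2\eta t$. Since $|Xa_k|\ge L^{-1/2}$, we get $|q_k-y_k|^2\le4\eta L^{9/2}\le L^{-36}$. Therefore
\[
\|B_kQ_k-a_ky_k^\top\|\le\eta+|a_k||q_k-y_k|\le2L^{-17},
\]
and so $\|\nabla H_0(S)X+\gamma I\|\le2L^{-16}<\gamma$.

Let $w$ be a unit eigenvector of $\nabla H_0(S)$, with eigenvalue $-\delta$. The last bound gives $-\delta\,w^\top Xw<0$, so $\delta>0$. For $s\ge0$, the second derivative of $s\mapsto H_0(S+sww^\top)$ is at most $\frac12\sum_k|a_k|^4\ell_S(a_k)^{-3}\le L^7$. Thus $H_0(S+sww^\top)\le H_0(S)-\delta s+L^7s^2$. Taking $s=\delta/(2L^7)$ and using~\eqref{eq:near} gives $\delta^2\le4L^{-3}<L^{-2}$.
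\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{Sch}, \cite[Problem LO4]{GJ}. The input is a family of three-element sets $T\subset\{1,\dots,N\}$. It is satisfiable if some $b\in\{0,1\}^N$ has $\sum_{v\in T}b_v=1$ for every $T$. By adding unused variables, we may assume that $N$ exceeds any fixed constant. All constants below, including $c>0$, are absolute.

Each variable will be encoded by one correlation. One more correlation, the switch, will decide whether the minimizer is singular.

\textbf{Step 1: two scalar functions.} On $[-1,1]$, let
\[
\phi(r)=\sqrt{5+4r}+\sqrt{5-4r}-\sqrt{2+2r}-\sqrt{2-2r}.
\]
We have $\sqrt{1+r}+\sqrt{1-r}=2-\sum_{l\ge1}c_lr^{2l}$ with all $c_l>0$. Hence
\[
\phi(r)=\phi(0)+\sum_{l\ge1}c_l\big(\sqrt2-\sqrt5\,(16/25)^l\big)r^{2l}.
\]
The first coefficient is negative and all the others are positive. As a function of $r^2$, $\phi$ is thus strongly convex, with negative slope at $0$ and slope $+\infty$ at $1$. So there is an algebraic number $r_0\in(0,1)$ with
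\begin{equation}\label{eq:phi}
\phi(r)-\phi(r_0)\ge c\,(r^2-r_0^2)^2.
\end{equation}

Next, let $s_0=2\sqrt{1-r_0}\in(0,2)$ and $h(s)=\sqrt{1+2s^2}$. Let $h_2$ be the quadratic polynomial that interpolates $h$ at the nodes $s_0,s_0,2$, and put $\chi=h-h_2$. Then $\chi(s)=h[s_0,s_0,2,s]\,(s-s_0)^2(s-2)$. The divided difference is continuous on $[0,2]$. It is negative there, because it is an average of $h'''/6$ over a nondegenerate interval and $h'''(s)=-12s/h(s)^5$. Therefore
\begin{equation}\label{eq:chi}
\chi(s)\ge c\,(s-s_0)^2(2-s)\ \text{ on }[0,2],\qquad\chi(s_0)=\chi(2)=0,\qquad\chi'(2)<0.
\end{equation}

\textbf{Step 2: encoding.} Fix $\nu\in\{1,3\}$. Call $b=(b_0,\dots,b_N)\in\{0,1\}^{N+1}$ \emph{feasible} if $b_0+\sum_{v\in T}b_v=\nu$ for every $T$. The vector $(1,0,\dots,0)$ is feasible for $\nu=1$, and $(0,1,\dots,1)$ is feasible for $\nu=3$. Let $b_0^*$ be the value of $b_0$ that minimizes $(2-\nu)b_0$ among feasible vectors. For $\nu=1$, we have $b_0^*=0$ exactly when the input is satisfiable. For $\nu=3$, complementing the variables shows that $b_0^*=0$ exactly when it is unsatisfiable. It therefore suffices to construct an instance that is solvable if and only if $b_0^*=0$.

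Let $d=2N+2$, with coordinates grouped in pairs $v,v'$ for $0\le v\le N$. Let $\Gamma(b)$ be the block-diagonal correlation matrix with
\[
\Gamma(b)_{00'}=1-2r_0+2r_0b_0,\qquad\Gamma(b)_{vv'}=(2b_v-1)r_0\quad(v\ge1).
\]
Put $a_T=\sum_{v\in T\cup\{0\}}(e_v+e_{v'})$ and $\beta=10-10r_0+4r_0\nu>0$. Then
\begin{equation}\label{eq:clause}
\ell_{\Gamma(b)}(a_T)^2-\beta=4r_0\Big(b_0+\sum_{v\in T}b_v-\nu\Big).
\end{equation}
Writing $\ell=\ell_S$, define
\begin{align*}
\Psi(S)={}&\sum_{v=1}^N\big[\ell(e_v+2e_{v'})+\ell(e_v-2e_{v'})-\ell(e_v+e_{v'})-\ell(e_v-e_{v'})-\phi(r_0)\big]\\
&+\big[\ell(e_0+2e_{0'})-h_2(\ell(e_0+e_{0'}))\big]+\sum_{\{p,q\}}\big(\ell(e_p+e_q)-\sqrt2\big)^2+\sum_T\big(\ell(a_T)-\sqrt\beta\big)^2,
\end{align*}
where $p$ and $q$ range over coordinates from different pairs. There are $O(d^3)$ terms, and each involves at most eight coordinates.

At a correlation matrix $\Gamma$, the square brackets equal $\phi(\Gamma_{vv'})-\phi(r_0)$ and $\chi(\sqrt{2+2\Gamma_{00'}})$. So all terms are nonnegative, and $\Psi(\Gamma(b))=0$ for feasible $b$. Conversely, let $\Psi(\Gamma)$ be smaller than a suitable constant. By~\eqref{eq:phi}, \eqref{eq:chi} and the terms indexed by $\{p,q\}$, the matrix $\Gamma$ is entrywise within $O(\sqrt{\Psi(\Gamma)})$ of some $\Gamma(b)$. The terms indexed by $T$ then show that~\eqref{eq:clause} is $O(\sqrt{\Psi(\Gamma)})$. It is an integer multiple of $4r_0$, so it vanishes and $b$ is feasible.

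\textbf{Step 3: approximate minimizers.} Put $\varepsilon=d^{-27}$ and
\[
\tilde\Psi(S)=\Psi(S)+(2-\nu)d^{-8}S_{00'},\qquad H_1(S)=\sum_p\big(\sqrt{S_{pp}}-1\big)^2+\varepsilon\tilde\Psi(S).
\]
Let $S\succeq0$ satisfy $H_1(S)\le\inf_{\Sp^d}H_1+\varepsilon^2$, and put $\Delta=\max_p|\sqrt{S_{pp}}-1|$. We have $|\tilde\Psi(S)|=O(d^3(1+\Delta^2))$. Comparison with $H_1(I)$ gives $\Delta^2=O(\varepsilon d^3(1+\Delta^2))$, so $\Delta=O(d^{-12})$.

View $S$ as a Gram matrix, and let $\Gamma$ be the Gram matrix of the normalized vectors. Normalization changes each $\ell(a)$ in $\Psi$, and each entry of $S$, by $O(\Delta)$. For every feasible $b'$, comparison with $H_1(\Gamma(b'))$ gives $\tilde\Psi(S)\le\tilde\Psi(\Gamma(b'))+\varepsilon$. Hence
\[
\Psi(\Gamma)+(2-\nu)d^{-8}\Gamma_{00'}\le(2-\nu)d^{-8}\Gamma(b')_{00'}+O(d^{-9}).
\]
In particular $\Psi(\Gamma)\le3d^{-8}$. By Step 2, $\Gamma$ and $S$ are entrywise within $O(d^{-4})$ of $\Gamma(b)$ for a feasible $b$. Since $\Psi(\Gamma)\ge0$, the same inequality gives $(2-\nu)b_0\le(2-\nu)b_0'+O(1/d)$, so $b_0=b_0^*$. We draw three conclusions.
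\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item We have $\ell_S(a)\ge c$ for every vector $a$ in $\Psi$ and for every $a=e_p$, since this holds at $\Gamma(b)$.
\item If $b_0^*=0$, then $S\succ0$, because $\Gamma(b)\succeq cI$ and $\|S-\Gamma(b)\|=O(d^{-3})$.
\item If $b_0^*=1$, then $\|\nabla H_1(S)\|\ge c\varepsilon$. To see this, differentiate in the direction $e_0e_{0'}^\top+e_{0'}e_0^\top$, which leaves the diagonal fixed. At $\Gamma(b)$ all squared terms have derivative zero, so the derivative of $\tilde\Psi$ is $\chi'(2)/2+(2-\nu)d^{-8}$. By (i), the derivative at $S$ differs from this by $O(d^3\cdot d^{-4})$. Now use~\eqref{eq:chi}.
\end{enumerate}

\textbf{Step 4: a rational SPD instance.} Expand the squares and drop terms with zero coefficient. This gives
\[
H_1(S)=\mathrm{const}+\Tr(MS)-2\sum_{k=1}^m\zeta_k\ell_S(\tilde a_k),\qquad\|M-I\|=O(\varepsilon d^3),\quad m=O(d^3),
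\]
where $\zeta_k=\pm1$ and each $\tilde a_k$ is a vector from (i) multiplied by a number in $[c\varepsilon,1]$. The substitution $S=M^{-1/2}S'M^{-1/2}$ turns $H_1$, up to a constant, into the function $H_0(S')$ of Lemma~\ref{lem:reg}, with $a_k=M^{-1/2}\tilde a_k$. Take $L=d^{55}$, so that $1/L=\varepsilon^2/d$. Step 3 then applies to all nearly optimal points, and (i) gives the hypothesis of the lemma.

Choose rational symmetric $B_k$ within $\eta/4$ of $a_ka_k^\top/|a_k|+\frac\eta2I$ in operator norm. These matrices are SPD. They can be computed in polynomial time, because the construction uses finitely many fixed algebraic numbers, $M$ is close to $I$, and $1/\eta$ and $1/|a_k|$ are polynomially bounded. The instance consists of the weighted matrices
\[
(\zeta_k,B_k^2)\ \ (1\le k\le m),\qquad(-\gamma,I),\qquad(2\kappa,I),\qquad(-\kappa,4I),
\]
where $\kappa=1+\gamma-\sum_k\zeta_k$. The weights sum to one, and the last two terms cancel in $G$. Hence $F=H+\mathrm{const}$.

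By Lemma~\ref{lem:reg}, every minimizer of $F$ on $\Sp^d$ is nearly optimal for $H_0$. If $b_0^*=0$, it is SPD by (ii), and the instance is solvable. If $b_0^*=1$, an SPD minimizer would satisfy $\|\nabla H_0\|<1/L$. Since $\nabla H_0=M^{-1/2}(\nabla H_1)M^{-1/2}$, this contradicts (iii), and the instance is not solvable.
\end{proof}

\end{document}
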